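# The DFT Is the Minimum-Entropy Sparsifying Transform: A Sharp Logarithmic Sobolev Inequality for mmWave Beamspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beamspace receivers for millimeter-wave (mmWave) communication use a spatial discrete Fourier transform (DFT) to concentrate the channel energy in a few beams. Taner and Studer asked whether the DFT is the best transform for this purpose when the array is finite. We answer this question for the Shannon entropy of the beam energies. For one path with uniform angular frequency and any number of antennas, the DFT has the smallest expected entropy among all unitary transforms and overcomplete Parseval frames. It is the only minimizer up to permutations, phases, and a frequency offset. The proof rests on a new sharp logarithmic Sobolev inequality for polynomials, whose extremizers are the Dirichlet kernels. The same inequality shows that the quantum Fourier transform attains the accessible information in standard phase estimation. For large arrays, it gives the asymptotic optimality of the DFT for multipath channels with nonuniform angles, and of the discrete cosine transform (DCT) for real sinusoids. Entropy is a borderline case: it is the limit of the $\ell^p$ criteria as $p\to2$, and for every $0<p<2$ an explicit fast transform beats the DFT on all large arrays.

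## I. Introduction

At mmWave frequencies, a signal reaches the basestation (BS) along only a few paths. Each path produces a sampled complex sinusoid across a uniform linear array. A spatial DFT therefore makes the channel approximately sparse [1], and baseband algorithms can save computation by ignoring weak beams.

A sinusoid whose frequency lies between two DFT bins leaks energy into every beam. Another basis might lose less on average, for example by tapering the aperture or by mixing beams of different widths. Second-order statistics cannot decide this: for a uniformly distributed frequency, the channel covariance is a multiple of the identity.

Taner and Studer [2] studied the question through the $\ell^4$-norm criterion of [3]. They proved that the DFT is stationary and that, for one path, it is a local maximum along each real Givens rotation. They also found numerically that the DCT is close to optimal for real sinusoids, although it is not stationary.

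### A. Contributions

We measure sparsity by the entropy of the beam energies, the classical best-basis criterion [4], and obtain global results.

- We prove a sharp entropy inequality for polynomials of bounded degree, with all cases of equality (Theorem 1).
- We show that the DFT is the essentially unique entropy minimizer for a uniform line-of-sight (LoS) channel and every array size (Theorem 2). Optimality extends to planar arrays (Corollary 1).
- We determine the accessible information of the uniform ensemble of phase states in every dimension (Corollary 2). This settles a question of Lu *et al.* [5] for the probe state of the standard phase estimation algorithm.
- We prove asymptotic optimality of the DFT for multipath channels (Theorem 3) and of the DCT for real sinusoids (Theorem 4).
- We show that, on large arrays, the DFT is suboptimal for every $\ell^p$ criterion with $0<p<2$ (Theorem 5).

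### B. Relevant Prior Art

Minimizing the expected entropy is closely related to finding the most informative quantum measurement. Davies [6] treated ensembles generated by irreducible group representations, which excludes phase shifts. Sasaki *et al.* [7] solved the two-dimensional case. The information delivered by the Fourier measurement itself was evaluated in [8]. Lu *et al.* [5] proved that the covariant phase measurement is optimal if the probe state is optimized as well, and left other probe states open.

Holevo and Utkin [9] explain how optimality of a measurement reduces to an entropy inequality with an operator-valued Lagrange multiplier. We follow this route and also use their convexity reduction to real vectors. The main work is to prove the inequality.

The closest known inequality comes from the contractive Hardy-space estimates of Kulikov [10] and Llinares [11], differentiated at exponent two. It does not use the degree of the polynomial, and it gives exactly half of the optimal entropy bound (Remark 1). Inequalities extremized by the Dirichlet kernel include Grinshpan's coefficient inequalities [12] and the weighted $L^1$ bound of [13]. Neither concerns entropy. Lei and Zhang [14] proved a sharp entropy bound in the opposite direction for polynomials whose zeros lie on the unit circle.

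Our proof sums the second variation at an extremizer over a family of test directions, after imposing a centering condition. Frank and Lieb [15] used this strategy for conformally invariant inequalities. Our inequality has no conformal symmetry, so the directions and their weights must be constructed differently.

### C. Notation

Vectors and matrices are bold, and their indices start at zero. We write $j=\sqrt{-1}$, use $(\cdot)^*$ for conjugation and $(\cdot)^{\mathrm H}$ for the conjugate transpose, and put $[\mathbf A,\mathbf C]=\mathbf{AC}-\mathbf{CA}$. The Euclidean norm is $\|\cdot\|$, and $\mathbf F_B$ is the unitary DFT matrix of size $B$. Logarithms are natural, and $0\log0=0$. The harmonic numbers are $h_k=\sum_{i=1}^k1/i$, with $h_0=0$, and $\gamma$ is Euler's constant.

Throughout, $B\ge2$ and $n=B-1$. We identify $\mathbf u\in\mathbb C^B$ with the polynomial $u(z)=\sum_{b=0}^nu_bz^b$. The uniform probability measure on the unit circle is $\sigma$. For a function $\rho\ge0$ on the circle,

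$$\operatorname{Ent}(\rho)=\int\rho\log\rho\,d\sigma-\Big(\int\rho\,d\sigma\Big)\log\int\rho\,d\sigma .$$

### D. Paper Outline

Sections II and III give the channel models and the optimization problem. Section IV presents the entropy inequality and the steps of its proof. Section V applies it to the DFT and the DCT, and Section VI discusses what remains. Detailed proofs are in the appendices.

## II. System Model

### A. Channel Model

A plane wave with angular frequency $\omega$ produces the normalized response

$$\mathbf a(\omega)=B^{-1/2}\,[1,e^{j\omega},\dots,e^{jn\omega}]^{\mathrm T}$$

at a uniform linear array with $B$ antennas. The *uniform LoS model* is $\mathbf y=\mathbf a(\Omega)$. Here and below, $\Omega$ is uniform on $[0,2\pi)$. Up to scaling, this is the single-path model of [2].

The *multipath model* is

$$\mathbf y=\sum_{\ell=1}^Lc_\ell e^{j\Phi_\ell}\,\mathbf a(\Omega_\ell).\tag{1}$$

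The gains $c_\ell\neq0$ are fixed and satisfy $\|\mathbf c\|=1$. All $\Phi_\ell$ and $\Omega_\ell$ are independent, and the phases $\Phi_\ell$ are uniform. Each $\Omega_\ell$ has a density that is continuous almost everywhere and does not depend on $B$. This covers $\Omega_\ell=\pi\sin\Theta_\ell$ with an incidence angle $\Theta_\ell$ that is uniform on any sector.

### B. Beamspace Representation

A *transform* is a matrix $\mathbf A\in\mathbb C^{N\times B}$ with $\mathbf A^{\mathrm H}\mathbf A=\mathbf I$ and no zero row. It is unitary if $N=B$ and an overcomplete Parseval frame if $N>B$. The beamspace channel is $\mathbf{Ay}$.

## III. Entropy as a Measure of Sparsity

### A. Problem Setup

Let $\psi(z)=|z|^2\log|z|^2$ and $H(\mathbf x)=-\sum_k\psi(x_k)$. We study

$$\underset{\mathbf A}{\text{minimize}}\ \ \mathbb E\,H(\mathbf{Ay})\quad\text{subject to}\quad\mathbf A^{\mathrm H}\mathbf A=\mathbf I.\tag{O1}$$

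### B. Why the Entropy?

If a unit vector $\mathbf x$ has $K$ nonzero entries of equal magnitude, then $H(\mathbf x)=\log K$. Thus $e^{H(\mathbf x)}$ is an effective number of active beams. Moreover,

$$H(\mathbf x)=\lim_{p\to2}\ \frac{2}{2-p}\big(\|\mathbf x\|_p^p-\|\mathbf x\|^2\big).$$

Entropy minimization is therefore the common limit of minimizing $\|\mathbf x\|_p^p$ for $p<2$ and maximizing it for $p>2$.

## IV. A Sharp Entropy Inequality

### A. The Inequality

Define

$$\lambda_b=h_b+h_{n-b}-\log B,\qquad\boldsymbol\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_n).$$

These weights are symmetric under $b\mapsto n-b$. They are strictly concave, because

$$\lambda_b-\lambda_{b-1}=\frac1b-\frac1{B-b},\qquad1\le b\le n.\tag{2}$$

**Theorem 1.** *Every $\mathbf u\in\mathbb C^B$ satisfies*

$$\operatorname{Ent}(|u|^2)\le\sum_{b=0}^n\big(h_b+h_{n-b}-\log B\big)|u_b|^2.\tag{3}$$

*Equality holds if and only if $u_b=c\,\zeta^b$ for all $b$, with $c\in\mathbb C$ and $|\zeta|=1$.*

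Appendix A-E derives the theorem from the four lemmas below.

### B. Analysis of a Maximizer

The function $\mathcal F(\mathbf u)=\operatorname{Ent}(|u|^2)-\mathbf u^{\mathrm H}\boldsymbol\Lambda\mathbf u$ is continuous and homogeneous of degree two. Let $\mu$ be its maximum on the unit sphere. A *maximizer* is a unit vector attaining $\mu$.

Define the conjugate reflection $J$ by $[J\mathbf v]_b=v_{n-b}^*$. We call $\mathbf v$ *self-inversive* if $J\mathbf v=\mathbf v$.

**Lemma 1 (Structure of Maximizers).** *After multiplication by a unimodular constant, every maximizer $\mathbf u$ is self-inversive. Its polynomial has no zero in the open unit disk.*

Appendix A-A proves this using the concavity of the weights. From now on, fix a self-inversive maximizer $\mathbf u$. Let $\mathbf T$ be the Hermitian Toeplitz matrix with

$$\mathbf v^{\mathrm H}\mathbf T\mathbf v=\int|v|^2\log|u|^2\,d\sigma\qquad\text{for all }\mathbf v\in\mathbb C^B.$$

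**Lemma 2 (Optimality Conditions).** *We have $\mathbf{Tu}=(\boldsymbol\Lambda+\mu\mathbf I)\mathbf u$, and*

$$\mathbf M=\boldsymbol\Lambda+(\mu-2)\mathbf I-\mathbf T+2\mathbf u\mathbf u^{\mathrm H}$$

*is positive semidefinite.*

See Appendix A-B for the proof.

### C. Test Directions

The matrix $\mathbf M$ depends on $\mu$ and on $\log|u|^2$, both of which are unknown. We now construct directions for which both disappear from a weighted sum of second variations.

Let $\mathbf X=\operatorname{diag}(0,1,\dots,n)$. Let $\mathbf S$ be the shift given by $[\mathbf{Sv}]_0=0$ and $[\mathbf{Sv}]_b=v_{b-1}$. For $w\in\mathbb C$, define

$$\mathbf K_0=\mathbf X(\mathbf S-w^*\mathbf I),\qquad\mathbf K_\tau=\mathbf S^{n-\tau}\mathbf X(\mathbf I-w\mathbf S),\quad1\le\tau\le n.$$

Put $t_b=(B/b-1)^2$ for $1\le b\le B$, and define positive weights

$$m_0=1,\qquad m_\tau=t_\tau-t_{\tau+1},\quad1\le\tau\le n.$$

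Since $t_B=0$, we have $\sum_{\tau=b}^nm_\tau=t_b$ for $1\le b\le n$.

**Lemma 3 (Summed Second Variation).** *Let $w\in\mathbb C$, $\mathbf v_\tau=\mathbf K_\tau\mathbf u$, and $d_b=u_b-wu_{b-1}$. Then*

$$\sum_{\tau=0}^nm_\tau\Big(\mathbf v_\tau^{\mathrm H}\mathbf M\mathbf v_\tau-2|\mathbf u^{\mathrm H}\mathbf v_\tau|^2\Big)=\sum_{b=1}^nb^2|d_b|^2\Bigg(\sum_{\tau=b}^nm_\tau(\lambda_{b+n-\tau}-\lambda_b)-\frac{B(B-b)}{b^3}\Bigg).\tag{4}$$

This identity, proved in Appendix A-C, is the central step. We will choose $w$ so that $\mathbf u^{\mathrm H}\mathbf v_0=0$ and bound the other overlaps by the Cauchy–Schwarz inequality. The next lemma shows that the resulting coefficient of every $|d_b|^2$ is negative.

**Lemma 4 (Weight Inequality).** *For $1\le b\le n$,*

$$\sum_{\tau=b}^nm_\tau\Big(\lambda_{b+n-\tau}-\lambda_b+\frac n{b+n-\tau}\Big)<\frac{B(B-b)}{b^3}.\tag{5}$$

The calculation is in Appendix A-D. Since $\mathbf M$ is positive semidefinite, all $d_b$ must vanish, so $\mathbf u$ is a geometric sequence.

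## V. Optimality of Known Transforms

Define

$$E_B=2(\log B+1-h_B),\qquad E_\infty=\lim_{B\to\infty}E_B=2(1-\gamma)\approx0.8456.$$

Applying Theorem 1 to each row of a matrix gives the following bound (Appendix B-A).

**Lemma 5.** *Let every column of $\mathbf A\in\mathbb C^{N\times B}$ have squared norm $\theta$, and let $r_k$ be the squared norm of row $k$. Then*

$$\mathbb E\,H(\mathbf{Aa}(\Omega))\ge\theta E_B-\frac1B\sum_kr_k\log r_k.\tag{6}$$

*Equality holds if and only if every row is a multiple of some $\mathbf a(\omega)^{\mathrm T}$.*

### A. Discrete Fourier Transform

#### 1) Finite Arrays

We can now solve (O1) for the uniform LoS model.

**Theorem 2.** *For every $B\ge2$ and every transform $\mathbf A$,*

$$\mathbb E\,H(\mathbf{Aa}(\Omega))\ge\mathbb E\,H(\mathbf F_B\mathbf a(\Omega))=E_B.$$

*Equality holds if and only if $\mathbf A=\mathbf P\mathbf F_B\operatorname{diag}(1,e^{j\vartheta},\dots,e^{jn\vartheta})$, where $\vartheta\in\mathbb R$ and $\mathbf P$ is a permutation matrix times a diagonal unitary matrix.*

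**Corollary 1 (Planar Arrays).** *Let $\mathbf y$ be the Kronecker product of two independent uniform LoS vectors of lengths $B_1$ and $B_2$. The minimum in (O1) is $E_{B_1}+E_{B_2}$, and $\mathbf F_{B_1}\otimes\mathbf F_{B_2}$ attains it.*

The vector $\mathbf a(\Omega)$ is also the state that is measured in the standard quantum phase estimation algorithm. Its *accessible information* is the supremum, over all quantum measurements, of the mutual information between $\Omega$ and the outcome.

**Corollary 2 (Accessible Information).** *The accessible information of $\mathbf a(\Omega)$ is*

$$\log B-E_B=2h_B-2-\log B.$$

*Both the Fourier-basis measurement and the covariant phase measurement attain it.*

These three statements are proved in Appendix B-B.

*Remark 1.* The results of [10], [11] give $\operatorname{Ent}(|u|^2)\le\sum_bh_b|u_b|^2$. Using this in place of (3) yields only $\mathbb E\,H(\mathbf{Aa}(\Omega))\ge E_B/2$. Our proof does not use those results.

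#### 2) Large Arrays

Lemma 5 does not require orthogonal columns. We can therefore apply it after restricting a transform to an angular sector, which removes the assumption of uniform frequencies.

**Theorem 3.** *For the multipath model (1),*

$$\lim_{B\to\infty}\ \min_{\mathbf A\ \mathrm{unitary}}\mathbb E\,H(\mathbf{Ay})=\lim_{B\to\infty}\mathbb E\,H(\mathbf F_B\mathbf y)=H(\mathbf c)+2(1-\gamma).$$

Appendix B-D contains the proof. The minimizing transform may depend on the gains and on all angular densities. Even exact knowledge of these statistics thus gives a vanishing entropy advantage over the DFT.

### B. Discrete Cosine Transform

Consider the real sinusoid model of [2], normalized as

$$y_b=\sqrt{2/B}\,\cos(\Omega b+\Phi),\qquad0\le b\le n,\tag{7}$$

with independent uniform $\Omega$ and $\Phi$. Let $\mathbf C_B$ be the orthogonal DCT-II matrix.

**Theorem 4.** *For the model (7),*

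$$\lim_{B\to\infty}\ \min_{\mathbf A\ \mathrm{real\ orthogonal}}\mathbb E\,H(\mathbf{Ay})=\lim_{B\to\infty}\mathbb E\,H(\mathbf C_B\mathbf y)=1-2\gamma+2\log2.$$

This result, proved in Appendix B-E, is an entropy counterpart of the near-optimality observed numerically in [2].

### C. Suboptimality of the DFT for $p<2$

Define the unitary *folded DFT* $\mathbf W_B$ by

$$\mathbf W_B\mathbf y=\begin{bmatrix}\mathbf F_n\,\big[\tfrac{y_0+y_n}{\sqrt2},\,y_1,\dots,y_{n-1}\big]^{\mathrm T}\\[2pt]\tfrac{y_0-y_n}{\sqrt2}\end{bmatrix}.$$

It costs one butterfly and one DFT. It is the simplest instance of the folding used to build smooth localized bases [16].

**Theorem 5.** *For every $0<p<2$, there is a $B_0(p)$ such that*

$$\mathbb E\,\|\mathbf W_B\mathbf a(\Omega)\|_p^p<\mathbb E\,\|\mathbf F_B\mathbf a(\Omega)\|_p^p\qquad\text{for all }B\ge B_0(p).$$

The proof is in Appendix B-F. Theorem 2 therefore has no analogue, valid for all array sizes, at any exponent below two.

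## VI. Conclusions

For the uniform LoS model, the DFT minimizes the expected beamspace entropy for every finite array, and overcomplete transforms do not help. The underlying inequality also determines the accessible information of phase states. It shows that the DFT and the DCT are asymptotically optimal for multipath channels and real sinusoids, respectively. The choice of criterion matters, since the DFT is beaten for every $p<2$.

Theorems 3 and 4 are asymptotic, and we have not identified the exact minimizers for those models at finite $B$. Our argument uses the logarithm in an essential way, and we make no claim about exponents $p>2$.

## Appendix A: Proofs of Section IV

The map $J$ is an antilinear involution with $(J\mathbf x)^{\mathrm H}(J\mathbf v)=(\mathbf x^{\mathrm H}\mathbf v)^*$. It preserves the modulus of a polynomial on the unit circle. If $\mathbf v$ is self-inversive, then $f_{\mathbf v}(\omega)=e^{-jn\omega/2}v(e^{j\omega})$ is real.

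Every vector can be written as $\mathbf v=\mathbf v'+j\mathbf v''$, where $\mathbf v'=(\mathbf v+J\mathbf v)/2$ and $\mathbf v''=(\mathbf v-J\mathbf v)/(2j)$ are self-inversive. If a Hermitian matrix $\mathbf Q$ commutes with $J$, then $\mathbf v'^{\mathrm H}\mathbf Q\mathbf v''$ is real. Hence

$$\mathbf v^{\mathrm H}\mathbf{Qv}=\mathbf v'^{\mathrm H}\mathbf Q\mathbf v'+\mathbf v''^{\mathrm H}\mathbf Q\mathbf v''.\tag{8}$$

### A. Proof of Lemma 1

Write a maximizer as $\mathbf u=\mathbf u'+j\mathbf u''$, so that $|u|^2=f_{\mathbf u'}^2+f_{\mathbf u''}^2$. The log-sum inequality, together with (8) for $\boldsymbol\Lambda$ and $\mathbf I$, gives

$$\mu=\mathcal F(\mathbf u)\le\mathcal F(\mathbf u')+\mathcal F(\mathbf u'')\le\mu\big(\|\mathbf u'\|^2+\|\mathbf u''\|^2\big)=\mu.$$

Equality in the first inequality forces $f_{\mathbf u'}^2$ and $f_{\mathbf u''}^2$ to be linearly dependent. By analyticity, $\mathbf u'$ and $\mathbf u''$ are linearly dependent over $\mathbb R$. This proves the first claim.

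Now let $\mathbf u$ be self-inversive, and suppose that $u(\alpha)=0$ with $|\alpha|<1$. If $\alpha\ne0$, then $1/\alpha^*$ is also a zero. If $\alpha=0$, then $u_0=u_n=0$. In both cases $u=s_1s_2r$, where

$$s_1(z)=1-\alpha^*z,\qquad s_2(z)=z-\alpha,$$

and $r$ is a nonzero polynomial of degree at most $n-2$.

Put $Q(g)=\sum_b\lambda_b|g_b|^2$. For $\deg g\le n-1$, expanding the squares gives

$$Q(s_1g)-Q(s_2g)=(1-|\alpha|^2)\big(Q(g)-Q(zg)\big).$$

Applying this identity twice and using strict concavity of $\lambda$, we obtain

$$Q(s_1^2r)-2Q(u)+Q(s_2^2r)=(1-|\alpha|^2)^2\sum_{b=0}^{n-2}(\lambda_b-2\lambda_{b+1}+\lambda_{b+2})|r_b|^2<0.$$

One of $s_1^2r$ and $s_2^2r$ therefore has a smaller value of $Q$ than $u$. Both have the same modulus as $u$ on the circle, hence the same norm and entropy. This contradicts maximality. ∎

### B. Proof of Lemma 2

The function $\mathcal F(\mathbf v)-\mu\|\mathbf v\|^2$ is nonpositive and vanishes at $\mathbf u$. Since $\psi$ is continuously differentiable on $\mathbb C=\mathbb R^2$, we may differentiate under the integral. The derivative at $\mathbf u$ in direction $\mathbf v$ is $2\Re\{\mathbf v^{\mathrm H}(\mathbf T-\boldsymbol\Lambda-\mu\mathbf I)\mathbf u\}$. It vanishes for all $\mathbf v$, which proves the first claim.

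The matrix $\mathbf M$ commutes with $J$, and $\mathbf{Mu}=\mathbf 0$. For self-inversive $\mathbf v$, the number $\mathbf u^{\mathrm H}\mathbf v$ is real. By (8), it is thus enough to prove $\mathbf v^{\mathrm H}\mathbf{Mv}\ge0$ for self-inversive $\mathbf v$ orthogonal to $\mathbf u$.

Put $f=f_{\mathbf u}$, $g=f_{\mathbf v}$, and

$$D_\epsilon=\frac{\psi(f+\epsilon g)+\psi(f-\epsilon g)-2\psi(f)}{2\epsilon^2}.$$

Wherever $f\ne0$, we have $D_\epsilon\to g^2(3+\log f^2)$ as $\epsilon\to0$. The tangent-line inequality for $t\log t$ at $t=f^2$ gives the integrable lower bound $D_\epsilon\ge g^2(1+\log f^2)$.

Average the two inequalities $\mathcal F(\mathbf u\pm\epsilon\mathbf v)\le\mu(1+\epsilon^2\|\mathbf v\|^2)$, subtract $\mathcal F(\mathbf u)=\mu$, and divide by $\epsilon^2$. This gives

$$\int D_\epsilon\,d\sigma-\frac{(1+\epsilon^2\|\mathbf v\|^2)\log(1+\epsilon^2\|\mathbf v\|^2)}{\epsilon^2}-\mathbf v^{\mathrm H}\boldsymbol\Lambda\mathbf v\le\mu\|\mathbf v\|^2.$$

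By Fatou's lemma, $\mathbf v^{\mathrm H}\mathbf{Tv}+2\|\mathbf v\|^2-\mathbf v^{\mathrm H}\boldsymbol\Lambda\mathbf v\le\mu\|\mathbf v\|^2$, as required. ∎

### C. Proof of Lemma 3

*Step 1: Splitting the Toeplitz matrix.* By Lemma 1, $u$ has an analytic logarithm $\sum_{k\ge0}g_kz^k$ in the unit disk. Factoring $u$ shows that $g_k=O(1/k)$ and that $\log|u|^2=2\Re\sum_kg_kz^k$ in $L^2(\sigma)$. Hence

$$\mathbf T=\mathbf G+\mathbf G^{\mathrm H},\qquad\mathbf G=\sum_{k=0}^ng_k\mathbf S^k.$$

Since $[\mathbf X,\mathbf S^k]=k\mathbf S^k$, the matrix $[\mathbf X,\mathbf G]$ acts as multiplication by $z\frac{d}{dz}\log u$ modulo $z^B$. Therefore

$$[\mathbf X,\mathbf G]\mathbf u=\mathbf{Xu}.\tag{9}$$

Let $\mathbf q=(\mathbf G-\mathbf G^{\mathrm H})\mathbf u$. The relations $J\mathbf GJ=\mathbf G^{\mathrm H}$ and $J\mathbf u=\mathbf u$, together with Lemma 2, give

$$J\mathbf q=-\mathbf q,\qquad2\mathbf{Gu}=(\boldsymbol\Lambda+\mu\mathbf I)\mathbf u+\mathbf q.\tag{10}$$

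*Step 2: One test direction.* Let $\mathbf K=\xi(\mathbf S)\mathbf X+\eta(\mathbf S)$ with polynomials $\xi$ and $\eta$, and let $\mathbf v=\mathbf{Ku}$. Since $\mathbf G$ commutes with $\mathbf S$, equation (9) gives

$$\mathbf{Gv}=\mathbf{KGu}-\xi(\mathbf S)\mathbf{Xu}=\mathbf{KGu}-\mathbf v+\eta(\mathbf S)\mathbf u.$$

Using $\mathbf v^{\mathrm H}\mathbf{Tv}=2\Re\{\mathbf v^{\mathrm H}\mathbf{Gv}\}$ and (10), we get

$$\mathbf v^{\mathrm H}\mathbf{Tv}=\Re\big\{\mathbf v^{\mathrm H}\big(\mathbf K\boldsymbol\Lambda\mathbf u+\mathbf{Kq}+2\eta(\mathbf S)\mathbf u\big)\big\}+(\mu-2)\|\mathbf v\|^2.$$

Consequently,

$$\mathbf v^{\mathrm H}\mathbf{Mv}-2|\mathbf u^{\mathrm H}\mathbf v|^2=\Re\big\{\mathbf v^{\mathrm H}\big([\boldsymbol\Lambda,\mathbf K]-2\eta(\mathbf S)\big)\mathbf u\big\}-\Re\{(\mathbf{Ku})^{\mathrm H}\mathbf{Kq}\}.\tag{11}$$

Because $\mathbf{XS}=\mathbf{SX}+\mathbf S$, this applies to $\mathbf K_0$ with $\eta(\mathbf S)=\mathbf S$. For $\tau\ge1$, it applies to $\mathbf K_\tau$ with $\eta(\mathbf S)=-w\mathbf S^{B-\tau}$.

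*Step 3: Cancellation of $\mathbf q$.* Write $(\nabla\mathbf x)_b=x_b-wx_{b-1}$. For any $\mathbf x$,

$$[\mathbf K_\tau\mathbf x]_{b+n-\tau}=b\,(\nabla\mathbf x)_b\quad(1\le b\le\tau),\qquad[\mathbf K_0\mathbf x]_{B-b}=(B-b)\,(\nabla J\mathbf x)_b^*\quad(1\le b\le n),\tag{12}$$

and all other entries vanish. Since $J\mathbf u=\mathbf u$ and $J\mathbf q=-\mathbf q$,

$$\sum_{\tau=0}^nm_\tau\Re\{(\mathbf K_\tau\mathbf u)^{\mathrm H}\mathbf K_\tau\mathbf q\}=\sum_{b=1}^n\big(b^2t_b-(B-b)^2\big)\Re\{d_b^*(\nabla\mathbf q)_b\}=0.$$

*Step 4: The remaining terms.* By (2), we have $2-b(\lambda_b-\lambda_{b-1})=B/(B-b)$. For $1\le b\le\tau$, entry $b+n-\tau$ of $([\boldsymbol\Lambda,\mathbf K_\tau]+2w\mathbf S^{B-\tau})\mathbf u$ is therefore

$$b(\lambda_{b+n-\tau}-\lambda_b)d_b+\frac B{B-b}\,wu_{b-1}.$$

Summing the first term on the right of (11) over $\tau\ge1$, with weights $m_\tau$, gives

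$$\sum_{b=1}^nb^2|d_b|^2\sum_{\tau=b}^nm_\tau(\lambda_{b+n-\tau}-\lambda_b)+\sum_{b=1}^n\frac{B(B-b)}b\Re\{d_b^*\,wu_{b-1}\}.\tag{13}$$

Likewise, entry $B-b$ of $([\boldsymbol\Lambda,\mathbf K_0]-2\mathbf S)\mathbf u$ is $-(B/b)u_{n-b}=-(B/b)u_b^*$. By (12), the contribution of $\tau=0$ is

$$-\sum_{b=1}^n\frac{B(B-b)}b\Re\{d_b^*u_b\}.\tag{14}$$

Adding (13) and (14), and using $u_b-wu_{b-1}=d_b$, proves (4). ∎

### D. Proof of Lemma 4

Fix $b$, and let $R$ be the left side of (5). The map $i\mapsto i'=B+b-i$ is an involution of $\{b+1,\dots,n\}$. Define

$$\phi(\tau)=\lambda_{b+n-\tau}-\lambda_b+\frac n{b+n-\tau}.$$

The definition of $\lambda$ and (2) give

$$\phi(b)=1+\sum_{i=b+1}^n\Big(\frac1i-\frac1{i-b}\Big),\qquad\phi(i)-\phi(i-1)=\frac1{i-b}+\frac{i-b}{i'(i'-1)}.$$

Summation by parts gives $R=t_b\phi(b)+\sum_{i=b+1}^nt_i(\phi(i)-\phi(i-1))$. Hence

$$R=t_b+\sum_{i=b+1}^n\Big(\frac{t_b}i-\frac{t_b-t_i}{i-b}+\frac{t_i\,(i-b)}{i'(i'-1)}\Big).$$

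Substituting $t_i=(B/i-1)^2$ yields

$$\frac{t_b}i-\frac{t_b-t_i}{i-b}=\frac1i-\frac{B^2}{b\,i^2}=-\frac{B(B-b)}{b\,i^2}-\frac{B-i}{i^2}.$$

Also, $i'-1\ge B-i$ implies $t_i/(i'(i'-1))\le1/i^2$. Since $(i-b)-(B-i)=i-i'$, we conclude that

$$R-\frac{B(B-b)}{b^3}\le\Bigg(t_b-\frac{B(B-b)}b\sum_{i=b}^n\frac1{i^2}\Bigg)+\sum_{i=b+1}^n\frac{i-i'}{i^2}.$$

The bracket is negative because $\sum_{i=b}^ni^{-2}>1/b-1/B$. The last sum equals $\frac12\sum_i(i-i')(i^{-2}-i'^{-2})$, which is nonpositive. ∎

### E. Proof of Theorem 1

Take any maximizer, normalized as in Lemma 1. Since $|u_b|=|u_{n-b}|$, we have $\mathbf u^{\mathrm H}\mathbf{Xu}=n/2$. Choose

$$w^*=\frac2n\,\mathbf u^{\mathrm H}\mathbf{XSu},$$

so that $\mathbf u^{\mathrm H}\mathbf v_0=0$. For $\tau\ge1$, equation (12) and the Cauchy–Schwarz inequality give

$$2|\mathbf u^{\mathrm H}\mathbf v_\tau|^2\le2\,(\mathbf u^{\mathrm H}\mathbf{Xu})\sum_{i=1}^n\frac{|[\mathbf v_\tau]_i|^2}i=n\sum_{b=1}^\tau\frac{b^2|d_b|^2}{b+n-\tau}.$$

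Combining this with Lemmas 2 and 3 yields

$$0\le\sum_{\tau=0}^nm_\tau\mathbf v_\tau^{\mathrm H}\mathbf M\mathbf v_\tau\le\sum_{b=1}^nb^2|d_b|^2\Bigg(\sum_{\tau=b}^nm_\tau\Big(\lambda_{b+n-\tau}-\lambda_b+\frac n{b+n-\tau}\Big)-\frac{B(B-b)}{b^3}\Bigg).$$

By Lemma 4, every $d_b$ vanishes. Thus $u_b=u_0w^b$, and $|u_n|=|u_0|\neq0$ forces $|w|=1$.

The function $\mathcal F$ is invariant under constant phases and rotations of the circle. We may therefore compute $\mu$ with

$$u(z)=B^{-1/2}\,\frac{1-z^B}{1-z}.$$

Its logarithm has coefficients $g_0=-\frac12\log B$ and $g_k=1/k$ for $1\le k\le n$. Hence $[\mathbf{Tu}]_b=(h_b+h_{n-b}-\log B)u_b$, and $\mu=\mathbf u^{\mathrm H}(\mathbf T-\boldsymbol\Lambda)\mathbf u=0$. Homogeneity now gives (3) and its equality cases. ∎

## Appendix B: Proofs of Section V

### A. Proof of Lemma 5

Put $\rho_k(z)=|\sum_bA_{k,b}z^b|^2$. Then $|[\mathbf{Aa}(\omega)]_k|^2=\rho_k(e^{j\omega})/B$ and $\int\rho_k\,d\sigma=r_k$. Since $\sum_kr_k=\theta B$,

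$$\mathbb E\,H(\mathbf{Aa}(\Omega))=\theta\log B-\frac1B\sum_k\operatorname{Ent}(\rho_k)-\frac1B\sum_kr_k\log r_k.$$

Theorem 1 and the identity $\sum_{b=0}^nh_b=B(h_B-1)$ give

$$\sum_k\operatorname{Ent}(\rho_k)\le\theta\sum_b\lambda_b=\theta B(2h_B-2-\log B).$$

This proves (6). Equality holds exactly when every row attains equality in (3). ∎

### B. Proofs of Theorem 2 and Corollaries 1 and 2

*Theorem 2.* A transform has $\theta=1$. It also has $0<r_k\le1$, because $\mathbf{AA}^{\mathrm H}$ is an orthogonal projection. Lemma 5 gives the lower bound $E_B$.

Equality holds exactly when all $r_k=1$ and row $k$ is a multiple of $(\zeta_k^b)_b$ with $|\zeta_k|=1$. The first condition forces $N=B$, so the rows are orthogonal. Two such rows are orthogonal exactly when $\zeta_k/\zeta_l$ is a $B$th root of unity other than one. The $\zeta_k$ thus form a rotated copy of all $B$th roots of unity, which is the stated form. ∎

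*Corollary 1.* Identify a row with a bivariate polynomial $u(z_1,z_2)$, and put $\rho=|u|^2$. The tensorization inequality for entropy [17, Prop. 5.6] states that

$$\operatorname{Ent}_{\sigma\otimes\sigma}(\rho)\le\int\operatorname{Ent}(\rho(\cdot,z_2))\,d\sigma(z_2)+\int\operatorname{Ent}(\rho(z_1,\cdot))\,d\sigma(z_1).$$

By Theorem 1 and Parseval's identity, the right side is at most $\sum_{b_1,b_2}(\lambda^{(1)}_{b_1}+\lambda^{(2)}_{b_2})|u_{b_1,b_2}|^2$. Here $\lambda^{(i)}$ denotes the weights for size $B_i$. Summing over rows as in Lemma 5 gives the lower bound $E_{B_1}+E_{B_2}$. The two-dimensional DFT attains it, since $H$ is additive on Kronecker products of unit vectors. ∎

*Corollary 2.* Mutual information is a supremum over finite partitions of the outcome space, so it suffices to consider finitely many outcomes. Splitting each measurement operator into rank-one terms cannot decrease the information.

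A rank-one measurement is a transform $\mathbf A$ whose outcome $K$ satisfies $\Pr[K=k\mid\Omega]=|[\mathbf{Aa}(\Omega)]_k|^2$. Then $\Pr[K=k]=r_k/B$, and Lemma 5 gives

$$I(\Omega;K)=\log B-\frac1B\sum_kr_k\log r_k-\mathbb E\,H(\mathbf{Aa}(\Omega))\le\log B-E_B.$$

The DFT gives equality. The covariant measurement $B\,\mathbf a(\nu)\mathbf a(\nu)^{\mathrm H}\,d\nu/(2\pi)$ has information $\operatorname{Ent}(|u|^2)$ with $\mathbf u=\mathbf a(0)$. By the equality case of Theorem 1, this is the same value. ∎

### C. Supporting Lemmas for Theorems 3 and 4

We use two elementary estimates. First, for vectors in the unit ball of $\mathbb C^N$,

$$|H(\mathbf x)-H(\mathbf x')|\le C(1+\log N)\,\|\mathbf x-\mathbf x'\|,\tag{15}$$

where $C$ denotes an absolute constant. Indeed, the gradient of $H$ has entries of modulus $2|x_k|\,\big|1+\log|x_k|^2\big|$. Entries with $|x_k|\ge1/N$ contribute $O((1+\log N)^2)$ in total to its squared norm. Each other entry contributes $O(1/N)$.

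Second, the geometric sum formula gives

$$|\mathbf a(\nu)^{\mathrm H}\mathbf a(\omega)|\le\min\Big\{1,\frac1{B\,|\sin((\omega-\nu)/2)|}\Big\}.\tag{16}$$

Let $\mathcal V$ be a set of frequencies with spacing at least $\pi/B$, all at circular distance at least $B^{-1/2}$ from $\omega$. Summing the squares in (16) gives

$$\sum_{\nu\in\mathcal V}|\mathbf a(\nu)^{\mathrm H}\mathbf a(\omega)|^2=O(B^{-1/2}).\tag{17}$$

For an arc $I$, let $\boldsymbol\Pi_I$ be the orthogonal projection onto the span of the vectors $\mathbf a(2\pi k/B)$ with $2\pi k/B\in I$.

**Lemma 6 (Localization).** *Fix an arc $I$ and $0<r\le1$. As $B\to\infty$,*

$$\mathbb E\big[\mathbb 1_I(\Omega)H(\mathbf{Aa}(\Omega))\big]\ge\sigma(I)\,(E_\infty-\log r)-o(1),$$

*uniformly over all unitary $\mathbf A$ for which the rows of $\mathbf A\boldsymbol\Pi_I$ have squared norm at most $r$.*

*Proof.* Apply (17) when $\Omega$ is at distance at least $B^{-1/2}$ from the endpoints of $I$. The complementary event has probability $O(B^{-1/2})$. Thus

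$$\mathbb E\,\|\boldsymbol\Pi_I\mathbf a(\Omega)-\mathbb 1_I(\Omega)\mathbf a(\Omega)\|^2=O(B^{-1/2}).$$

By (15), the expectation in the lemma equals $\mathbb E\,H(\mathbf A\boldsymbol\Pi_I\mathbf a(\Omega))+O(B^{-1/4}\log B)$. Every column of $\mathbf A\boldsymbol\Pi_I$ has squared norm $\theta=\operatorname{rank}(\boldsymbol\Pi_I)/B$, which tends to $\sigma(I)$. Lemma 5 bounds the last expectation below by $\theta(E_B-\log r)$. ∎

**Lemma 7 (Random Phases).** *For $z_1,\dots,z_L\in\mathbb C$ and independent uniform phases,*

$$0\le\mathbb E\,\psi\Big(\sum_\ell e^{j\Phi_\ell}z_\ell\Big)-\sum_\ell\psi(z_\ell)\le2\sum_{\ell<i}|z_\ell z_i|.$$

*Proof.* For $|z|\ge|z'|>0$, the Fourier series of $\log|1+e^{j\Phi}z'/z|^2$ gives

$$\mathbb E\,\psi(z+e^{j\Phi}z')=(|z|^2+|z'|^2)\log|z|^2+2|z'|^2.\tag{18}$$

Subtracting $\psi(z)+\psi(z')$ leaves $2|z'|^2(1+\log|z/z'|)$, which lies in $[0,2|zz'|]$. The claim follows by adding one term at a time and using the triangle inequality. ∎

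### D. Proof of Theorem 3

Write $\mathbf x_\ell=\mathbf{Aa}(\Omega_\ell)$.

*Step 1: One path.* Replace the density of $\Omega_\ell$ by its infimum on each arc of a dyadic partition. These step functions increase to the density almost everywhere, so their integrals tend to one. Since $H\ge0$ on unit vectors, Lemma 6 with $r=1$ gives

$$\liminf_{B\to\infty}\ \min_{\mathbf A\ \mathrm{unitary}}\mathbb E\,H(\mathbf x_\ell)\ge E_\infty.\tag{19}$$

The function $H(\mathbf F_B\mathbf a(\omega))$ has period $2\pi/B$ and mean $E_B$. It is bounded uniformly in $B$: by (16), the $i$th largest beam energy is $O(i^{-2})$, and $-t\log t\le Ct^{3/4}$ on $[0,1]$. Its integral against a continuous probability density therefore tends to $E_\infty$. Approximation in $L^1$ extends this to every density. Hence

$$\mathbb E\,H(\mathbf F_B\mathbf a(\Omega_\ell))\to E_\infty.\tag{20}$$

*Step 2: Separating the paths.* Put $\Gamma_{\ell i}=\mathbb E\sum_k|[\mathbf x_\ell]_k[\mathbf x_i]_k|$, which is at most one. Lemma 7, applied to each entry of $\mathbf{Ay}$, gives

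$$0\le H(\mathbf c)+\sum_\ell|c_\ell|^2\,\mathbb E\,H(\mathbf x_\ell)-\mathbb E\,H(\mathbf{Ay})\le2\sum_{\ell<i}|c_\ell c_i|\,\Gamma_{\ell i}.\tag{21}$$

We claim that $\Gamma_{\ell i}\to0$ for $\ell\ne i$ along any sequence of unitary matrices for which all $\mathbb E\,H(\mathbf x_\ell)$ are bounded. Let

$$\mathcal S(\omega)=\{k:|[\mathbf{Aa}(\omega)]_k|^2>B^{-1/4}\}.$$

The energy of $\mathbf{Aa}(\omega)$ outside $\mathcal S(\omega)$ is at most $4H(\mathbf{Aa}(\omega))/\log B$. By the Cauchy–Schwarz inequality,

$$\Gamma_{\ell i}\le\Pr[\mathcal S(\Omega_\ell)\cap\mathcal S(\Omega_i)\ne\varnothing]+O\big((\log B)^{-1/2}\big).$$

For uniform $\Omega$, each beam has mean energy $1/B$, so Markov's inequality gives $\Pr[k\in\mathcal S(\Omega)]\le B^{-3/4}$. The set of frequency pairs with intersecting $\mathcal S$ thus has $\sigma\otimes\sigma$-measure at most $B^{-1/2}$. The law of $(\Omega_\ell,\Omega_i)$ is fixed and absolutely continuous, so the probability of this set tends to zero. This proves the claim.

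*Step 3: Conclusion.* For the DFT, the claim, (20), and (21) give the stated limit. For a sequence of minimizers, $\mathbb E\,H(\mathbf{Ay})$ is then bounded above. By (21) and $\Gamma_{\ell i}\le1$, every $\mathbb E\,H(\mathbf x_\ell)$ is bounded, so the claim applies again. Equations (19) and (21) give the matching lower bound. ∎

### E. Proof of Theorem 4

Let $\mathbf A$ be real orthogonal and $\mathbf x=\mathbf{Aa}(\Omega)$. Then $[\mathbf{Ay}]_k=(e^{j\Phi}x_k+e^{-j\Phi}x_k^*)/\sqrt2$. Also, $H(\mathbf{Aa}(\omega))$ is even in $\omega$. With $I=(0,\pi)$, equation (18) gives

$$\mathbb E\,H(\mathbf{Ay})=2\,\mathbb E\big[\mathbb 1_I(\Omega)H(\mathbf{Aa}(\Omega))\big]+\log2-1.\tag{22}$$

*Lower bound.* The projections $\boldsymbol\Pi_I$ and $\boldsymbol\Pi_{-I}$ are complex conjugates with orthogonal ranges. A real unit vector has the same energy in both ranges, hence at most $1/2$ in each. Lemma 6 thus applies with $r=1/2$. By (22),

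$$\mathbb E\,H(\mathbf{Ay})\ge E_\infty+2\log2-1-o(1).$$

*The DCT.* For $-B\le k<B$, define

$$z_k(\omega)=2^{-1/2}e^{-j\pi k/(2B)}\,\mathbf a(\pi k/B)^{\mathrm H}\mathbf a(\omega).$$

The function $H(\mathbf z(\omega))$ has period $\pi/B$. Its mean is $E_B+\log2$, by the equality case of Lemma 5 with $\theta=1$ and $r_k=1/2$.

Row zero of $\mathbf C_B$ is constant, and row $k\ge1$ has entries $\sqrt{2/B}\cos(\pi k(b+\frac12)/B)$. Hence

$$[\mathbf C_B\mathbf a(\omega)]_0=\sqrt2\,z_0,\qquad[\mathbf C_B\mathbf a(\omega)]_k=z_k+z_{-k}\quad(1\le k<B).$$

For $B^{-1/2}\le\omega\le\pi-B^{-1/2}$, estimate (17) gives $\sum_{k\le0}|z_k|^2=O(B^{-1/2})$. After padding with zeros, $\mathbf C_B\mathbf a(\omega)$ is therefore within $O(B^{-1/4})$ of $\mathbf z(\omega)$. By (15), their entropies differ by $o(1)$, uniformly on this interval.

The rest of $I$ has length $O(B^{-1/2})$, and both entropies lie in $[0,\log(2B)]$. Thus

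$$2\,\mathbb E\big[\mathbb 1_I(\Omega)H(\mathbf C_B\mathbf a(\Omega))\big]\to E_\infty+\log2,$$

and (22) completes the proof. ∎

### F. Proof of Theorem 5

Let $\kappa_0=\sqrt2-1$, and define

$$D_\kappa(\nu)=\sin\frac{n\nu}2\cot\frac\nu2+\kappa\cos\frac{n\nu}2,\qquad I_n(\kappa)=\frac1{2\pi}\int_0^{2\pi}|D_\kappa(\nu)|^p\,d\nu.$$

By the geometric sum formula, entry $k$ of $\mathbf F_B\mathbf a(\omega)$ has modulus $|D_1(\omega-2\pi k/B)|/B$. For $k<n$, entry $k$ of $\mathbf W_B\mathbf a(\omega)$ has modulus $|D_{\kappa_0}(\omega-2\pi k/n)|/\sqrt{nB}$. The last entry has mean energy $1/B$, so its $p$th moment is at most $B^{-p/2}$. Since $B^{1-p/2}\ge n^{1-p/2}$,

$$B^{p/2}\Big(\mathbb E\,\|\mathbf F_B\mathbf a(\Omega)\|_p^p-\mathbb E\,\|\mathbf W_B\mathbf a(\Omega)\|_p^p\Big)\ge n^{1-p/2}\big(I_n(1)-I_n(\kappa_0)\big)-1.\tag{23}$$

The integrand of $I_n(1)-I_n(\kappa_0)$ is $g(\nu,n\nu/2)$, where

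$$g(\nu,s)=\Big|\sin s\cot\frac\nu2+\cos s\Big|^p-\Big|\sin s\cot\frac\nu2+\kappa_0\cos s\Big|^p.$$

This function is continuous on $(0,2\pi)\times\mathbb R$ and periodic in $s$. It satisfies

$$|g(\nu,s)|\le2\big(1+|\cot(\nu/2)|\big)^{\max\{p-1,0\}},$$

and the bound is integrable because $p<2$.

On compact subintervals of $(0,2\pi)$, uniform continuity lets us replace $g$ by its average over $s$ as $n\to\infty$. The integrable bound controls the two ends. With $c_p=\frac1{2\pi}\int_0^{2\pi}|\sin s|^p\,ds$, we obtain

$$I_n(1)-I_n(\kappa_0)\to\frac{c_p}{2\pi}\int_0^{2\pi}\Big[\Big(\cot^2\frac\nu2+1\Big)^{p/2}-\Big(\cot^2\frac\nu2+\kappa_0^2\Big)^{p/2}\Big]d\nu>0.$$

Since $n^{1-p/2}\to\infty$, the right side of (23) is positive for all large $B$. ∎
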